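# Estimating the Rank Correlation of Regression Functions with Flat Parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can noisy data tell us how much of a curve is exactly level? The rank correlation $\rho$, which Heckman and Zamar introduced to compare shapes, depends on the answer. Their estimate converges to a shrunken value when a curve has flat parts. We give an explicit estimate without this defect, for independent errors with a common, completely unknown distribution. For a random design whose law dominates the measure defining $\rho$, it is strongly consistent for all bounded measurable nonconstant functions. For a fixed design that fills the interval, it is consistent for almost everywhere continuous functions that obey a pointwise Hölder condition on their flat parts. For random designs we also find exactly how far boundedness can be relaxed. Given a nondecreasing $w\ge0$, an estimate consistent for all error laws and all $y$ with $e^{w(|y|)}$ integrable exists if and only if $\int_1^\infty w(u)u^{-2}du=\infty$. With a fixed design, or with binary responses, no estimate is consistent for all continuous functions.

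**Keywords:** rank correlation, nonparametric regression, ties, universal consistency, characteristic function

## 1 Introduction

Many regression functions have flat parts. A drug may have no effect below one dose and no further effect above another. Expected rainfall may be constant through a dry season. A comparison of shapes should distinguish such a plateau from a gentle slope.

Heckman and Zamar (1999, 2000) compare two functions $x$ and $y$ by their rank correlation $\rho(x,y)$ with respect to a probability measure $\mu$. A plateau enters $\rho$ as a block of tied ranks. Their estimate $\hat\rho$ is the rank correlation of smoothed data. For known $x$, their main consistency result (Theorem 3 of the 1999 report, whose numbering we use) is
$$\hat\rho\to\rho(x,y)\sqrt{1-\tau(y)},\qquad \tau(y)=P\{y(S_1)=y(S_2)=y(S_3)\},$$
in probability, where the $S_i$ are independent with law $\mu$. If $x$ is also estimated, a second factor appears (their Theorem 4). They assume that $y$ is continuous, with finitely many strictly monotone or constant pieces, and that the smoother is local and free of ties. On flat pieces they also need a symmetry condition. They leave consistent estimation for $\tau(y)>0$ open, pointing to the difficulty of locating the flat pieces. We know of no later solution.

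If the error of the smoother has a known rate, there is a natural remedy: call two values tied when their estimates differ by less than a slightly slower threshold. Rigollet and Vert (2009) use such an offset for level sets of Hölder densities. But measurable regression functions admit no common rate (Györfi et al., 2002, Chapter 3), so this reasoning gives no threshold in general. Dette, Kroll and Volgushev (2026) obtain limit laws for rearranged estimates of a flat density or copula derivative. There the flatness is assumed rather than detected.

We decide on ties by comparing the whole distributions of the responses near two points. Two ideas from deconvolution are involved. One is that an atom shows itself at high frequencies of a characteristic function; see Jin (2008), van Es, Gugushvili and Spreij (2008), and, for recent work on atoms, Mynbaev, Martins-Filho and Brown (2026). The other is that, for a light-tailed signal, low frequencies determine high ones; see Meister (2007) and, for unknown noise, Gassiat, Le Corff and Lehéricy (2022). We combine them into a rule that needs neither the error law nor a bound on the smoothing bias.

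Section 2 reduces the problem to the estimation of signs, and Section 3 defines the estimate. Section 4 gives the consistency theorems and the impossibility results that delimit them. Section 5 discusses testing and what remains open. The formal assumptions and the main proofs are in the Appendix.

## 2 Ranks, Signs and Ties

Let $\mu$ be a Borel probability measure on $[0,1]$ and write $\mu^2=\mu\otimes\mu$. Throughout, regression functions are Borel measurable and not $\mu$-almost everywhere constant. Put $\sigma^y(s,t)=\operatorname{sgn}\{y(s)-y(t)\}$, with $\operatorname{sgn}0=0$. The rank function of $y$ is
$$r^y(s)=\mu\{y<y(s)\}+\tfrac12\mu\{y=y(s)\}=\frac12+\frac12\int\sigma^y(s,t)\,d\mu(t),\tag{1}$$
and $\rho(x,y)$ is the correlation of $r^x$ and $r^y$ under $\mu$. By Theorem 1 of Heckman and Zamar, $r^y$ has mean $1/2$ and variance $\{1-\tau(y)\}/12$, which is positive. The *flat set* of $y$ is
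$$\mathcal F=\{s:\mu\{y=y(s)\}>0\}.$$
The function $y$ takes at most countably many values on $\mathcal F$.

**Lemma 1** *Let $\sigma_n$ and $\sigma_n'$ be measurable with values in $\{-1,0,1\}$, and define $r_n$ and $r_n'$ from them by the last expression in (1). If $\mu^2\{\sigma_n\ne\sigma^x\}\to0$ and $\mu^2\{\sigma_n'\ne\sigma^y\}\to0$, then the correlation of $r_n$ and $r_n'$ tends to $\rho(x,y)$.*

**Proof.** We have $\int(r_n-r^x)^2d\mu\le\int|r_n-r^x|\,d\mu\le\mu^2\{\sigma_n\ne\sigma^x\}$, and similarly for $y$. Correlation is continuous in $L_2(\mu)$ at pairs with positive variances. ∎

In the following examples $\mu$ is Lebesgue measure.

**Example 1.** Let $x(t)=t$ and let $y$ be nondecreasing. Then $r^y$ is obtained from $r^x(t)=t$ by averaging over each interval on which $y$ is constant. The covariance of $r^x$ and $r^y$ therefore equals the variance of $r^y$. So $\rho(x,y)=(1-\sum a_j^3)^{1/2}$, where the $a_j$ are the lengths of these intervals.

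**Example 2.** Let $y(t)$ be the distance from $t$ to a closed nowhere dense set of measure $1/2$. Then $\tau(y)=1/8$, although $y$ is constant on no interval. A search for flat intervals would miss all of these ties.

## 3 Estimation of $\rho$

We observe
$$Y_i=y(t_i)+\eta_i,\qquad i=1,\dots,n,$$
where the errors are independent with a common unknown law $G$. Divide $[0,1]$ into dyadic cells of length $2^{-\ell_n}$, closed on the left, with the last one closed. For random or regularly spaced designs we take $\ell_n=\lceil\frac12\log_2n\rceil$. Let $I_n(s)$ be the cell containing $s$, and let $k_n(s)$ be the number of design points in it.

We start from any smoother $\hat y$ that is consistent up to an additive constant. One choice that needs no moments is the root of
$$\sum_{t_i\in I_n(s)}\arctan\{Y_i-\hat y(s)\}=0.\tag{2}$$
The local empirical characteristic function is
$$\hat\varphi_s(\xi)=\frac1{k_n(s)}\sum_{t_i\in I_n(s)}e^{\mathrm i\xi Y_i}.$$
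In an empty cell we take $\hat\varphi_s=1$ and take the root of (2) to be zero. Let $\|\cdot\|$ be the $L_2$ norm with respect to the standard normal distribution of $\xi$, and put
$$\hat d(s,t)=\hat y(s)-\hat y(t),\qquad D(s,t)=\big\|\hat\varphi_s-e^{\mathrm i\xi\hat d(s,t)}\hat\varphi_t\big\|.$$
Thus $D$ measures how far the two cell samples are from differing by the shift $\hat d$. It is the Gaussian-kernel two-sample statistic (Anderson, Hall and Titterington, 1994; Gretton et al., 2012), applied after shifting one sample.

A *gauge* is a nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi(a)>0$ for $a>0$. Our main choice is $\psi(a)=\exp(-1/a^2)$. We estimate the sign by
$$\tilde\sigma^y(s,t)=\begin{cases}\operatorname{sgn}\hat d(s,t)&\text{if }D(s,t)+1/\ell_n<\psi(|\hat d(s,t)|),\\0&\text{otherwise.}\end{cases}\tag{3}$$
A difference is therefore accepted only when it looks like a pure shift. The motivation is that a spurious difference between two tied points comes from sampling error, or from a minority of nearby points at which $y$ takes other values. Lemma 3 shows that a minority cannot imitate a shift too closely.

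Define $\tilde r^y$ from $\tilde\sigma^y$ by (1). In the one-sample problem $x$ is known, and $\tilde\rho$ is the correlation of $r^x$ and $\tilde r^y$ under $\mu$. In the two-sample problem we replace $r^x$ by $\tilde r^x$, computed in the same way from data on $x$. We put $\tilde\rho=0$ if a variance vanishes. With the smoother (2), $\tilde r^y$ is constant on cells and is given by a finite sum.

## 4 Asymptotic Results

Conditions B1–B5 are stated in the Appendix. In brief, B1 says that the errors are independent and identically distributed. B2 describes a random design with law $\lambda\gg\mu$, and B3 a fixed design that fills the cells. B4 asks for continuity almost everywhere and a pointwise Hölder condition on $\mathcal F$. B5 is consistency of $\hat y$ in measure, up to a constant.

**Theorem 1** *Assume B1, B5, and either*

*a. the design is random (B2) and $y$ is bounded, or*

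*b. the design is fixed (B3) and $y$ satisfies B4.*

*Use (3) with $\psi(a)=\exp(-1/a^2)$. Then, for every error law $G$,*
$$\mu^2\{\tilde\sigma^y\ne\sigma^y\}\to0\qquad\text{and}\qquad\tilde\rho\to\rho(x,y)\tag{4}$$
*in probability. The convergence is almost sure if B5 holds almost surely and $\liminf\ell_n/\log n>0$. The same conclusions hold in the two-sample problem when each sample satisfies the assumptions.*

By Lemma 2, the smoother (2) satisfies B5 in both cases, almost surely when $\liminf\ell_n/\log n>0$. So with a random design, a single explicit estimate is strongly consistent for every bounded measurable function and every error law.

The next theorem finds the exact extent to which boundedness can be relaxed.

**Theorem 2** *Let $w:[0,\infty)\to[0,\infty)$ be nondecreasing. Assume B1 and B2, and consider the functions $y$ with $\int e^{w(|y|)}d\lambda<\infty$.*

*(i) Suppose that $\int_1^\infty w(u)u^{-2}du=\infty$. Then there is a gauge, depending only on $w$, for which the conclusions of Theorem 1 hold under B5 for all these functions and all error laws.*

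*(ii) Suppose that $\int_1^\infty w(u)u^{-2}du<\infty$. Let $x(t)=t$ and let $\mu=\lambda$ be Lebesgue measure. Then no sequence of estimates converges in probability to $\rho(x,y)$ for all these functions and all symmetric error laws with finite variance.*

The errors used to prove (ii) have characteristic functions with compact support. If intervals of zeros are excluded, a different rule works with no tail condition. With $v^-=\max(-v,0)$, let
$$D^*(s,t)=\big\|\{\operatorname{Re}(\hat\varphi_s\overline{\hat\varphi_t})\}^-\big\|,\qquad\tilde\sigma^y(s,t)=\operatorname{sgn}\hat d(s,t)\;I\{D^*(s,t)>1/\ell_n\}.\tag{5}$$

**Theorem 3** *Assume B1, B2 and B5, and suppose that the characteristic function of $G$ vanishes identically on no open interval. If (5) is used in place of (3), then the conclusions of Theorem 1 hold for all measurable $y$.*

Part a of Theorem 1 uses both the randomness of the design and the common law of the errors. Neither can simply be dropped.

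**Theorem 4** *Let $x(t)=t$ and let $\mu$ be Lebesgue measure. In neither of the following models is there a sequence of estimates that converges in probability to $\rho(x,y)$ for every continuous $y$.*

*a. The design is any given nonrandom array, and B1 holds with any known $G$, possibly the point mass at zero.*

*b. The pairs $(t_i,Y_i)$ are independent, $t_i$ is uniform, $y$ takes values in $(0,1)$, and $Y_i$ given $t_i$ is Bernoulli with mean $y(t_i)$.*

The four theorems are proved in the Appendix.

**Comments.**

1. Theorem 1b covers every function and measure in the consistency theorems of Heckman and Zamar, because their A1 and A6 imply B4. Their A4 then gives B5, once $\hat y$ is extended from their grid as a step function. Their conditions A2, A3 and A5 (absence of ties, locality and symmetry) are not needed, nor is independence of the two samples. We do state a condition on the design, which they handle through the smoother.

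2. By (4), $1-12\int(\tilde r^y-\frac12)^2d\mu$ is consistent for $\tau(y)$. This is the quantity that they identified as the obstacle.

3. The weight $w(u)=u/\log(e+u)$ falls under Theorem 2(i), so one gauge serves for all $y$ such that $|y|$ has an exponential moment. The weight $u/\log^2(e^2+u)$ falls under (ii). In particular, finite moments of all orders are not enough.

4. Condition B2 places no topological restriction on $y$ or $\lambda$. Hence Theorems 1a, 2(i) and 3 extend to covariates in $\mathbb R^p$, by a Borel isomorphism with $[0,1]$.

## 5 Conclusions

Flat parts do not prevent consistent estimation of the rank correlation. With a random design and identically distributed errors, no smoothness is needed, and the remaining restriction concerns the tails of the regression function.

Our results give no rate or limit law. Rule (3) is conservative: with the gauge of Theorem 1, it calls every difference below $(\log\ell_n)^{-1/2}$ a tie. Tuning it for moderate samples remains to be studied.

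Heckman and Zamar also ask for a test of $\rho=1$. Consistent estimation does not supply one, as a category argument in the manner of Le Cam and Schwartz (1960) shows. Take $x(t)=t$, Lebesgue $\mu$ and standard normal errors. The rejection probability $\beta_n(y)$ of any test is continuous on the complete space of continuous nondecreasing functions with the uniform norm. Suppose that $\beta_n\to1$ at the nonconstant members having a flat interval. These are dense, so $\bigcap_m\bigcup_{n\ge m}\{\beta_n>1-1/m\}$ is a dense $G_\delta$. The strictly increasing functions also form a dense $G_\delta$. Hence some $y$ with $\rho=1$ has $\limsup\beta_n(y)=1$. A test with an asymptotic level below one must therefore restrict the null functions or give up some alternatives.

## 6 Appendix

We use the following conditions.

**B1.** The $\eta_i$ are independent with law $G$, and are independent of the design.

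**B2.** The $t_i$ are independent with a law $\lambda$, possibly unknown, such that $\mu\ll\lambda$. Also $\ell_n=\lceil\frac12\log_2n\rceil$.

**B3.** The $t_i=t_i^n$ are nonrandom, $\ell_n\to\infty$, and for large $n$ every cell contains at least $\ell_n^4$ design points.

**B4.** The function $y$ is continuous at $\mu$-almost every point. For $\mu$-almost every $s\in\mathcal F$ there is $\alpha=\alpha(s)>0$ such that $|y(t)-y(s)|=O(|t-s|^\alpha)$ as $t\to s$.

**B5.** The smoother is jointly measurable in $s$ and the data. For some constant $c$, $\int\min\{1,|\hat y-y-c|\}\,d\mu\to0$ in probability.

A sequence $\ell_n$ as in B3 exists whenever the number of design points in each nondegenerate interval tends to infinity. If the design points are the $i/n$ quantiles of a positive continuous density, the sequence in B2 will do.

We write $\varphi_\nu(\xi)=\int e^{\mathrm i\xi u}d\nu(u)$, $g=\varphi_G$, and $\delta_c$ for the point mass at $c$. Lemma 2 describes the data in one cell, and Lemma 3 separates ties from shifts. Lemma 4 shows that this separation fails for heavier tails.

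**Lemma 2** *Assume B1, and either B2, or B3 and B4. There are nonrandom laws $\nu_{n,s}$ such that the following hold for $\mu$-almost every $s$.*

*1. $\nu_{n,s}\to\delta_{y(s)}$ weakly.*

*2. $\ell_nZ_n(s)\to0$ in probability, where $Z_n(s)=\|\hat\varphi_s-g\varphi_{\nu_{n,s}}\|$.*

*3. If $s\in\mathcal F$, then $\nu_{n,s}\{y(s)\}\to1$ under B2, and $\nu_{n,s}=\delta_{y(s)}$ under B3 and B4.*

*4. Under B2, if $|y|\le M$ then $\nu_{n,s}$ is carried by $[-M,M]$. If $\int e^{w(|y|)}d\lambda<\infty$, then $\sup_n\int e^{w(|u|)}d\nu_{n,s}(u)<\infty$.*

*Moreover, the smoother (2) satisfies B5. If $\liminf\ell_n/\log n>0$, then this convergence and that in 2 are almost sure.*

**Proof.** Under B2, let $\nu_{n,s}$ be the conditional law of $y(t_1)$ given $t_1\in I_n(s)$. By martingale convergence, the $\lambda$-average over $I_n(s)$ of an integrable function $f$ tends to $f(s)$ for $\lambda$-almost every $s$, hence for $\mu$-almost every $s$. Apply this to the indicators of $\{y\le v\}$ for rational $v$, to the indicators of the countably many flat levels, and to $e^{w(|y|)}$. This gives 1, 3 and 4.

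The dyadic cells of level $\ell$ with mass below $2^{-\ell}\ell^{-2}$ have total $\lambda$-mass at most $\ell^{-2}$. By the Borel–Cantelli lemma, almost every $s$ therefore has $n\lambda(I_n(s))\ge n^{1/3}$ for large $n$. The binomial Chernoff bound gives
$$P\{k_n(s)<\ell_n^4\}\le\exp(-n^{1/3}/8)$$
for large $n$, and this is summable.

Under B3, let $\nu_{n,s}$ be, for the moment, the empirical law of the $y(t_i)$ with $t_i\in I_n(s)$. Then 1 holds at each continuity point of $y$.

In either case, condition on the set of indices falling in $I_n(s)$, and suppose that it has $k\ge\ell_n^4$ members. The corresponding $Y_i$ are independent, and the average of their laws is $G*\nu_{n,s}$. Hence $EZ_n(s)^2\le1/k$. Changing one response changes $Z_n(s)$ by at most $2/k$. The bounded differences inequality (McDiarmid, 1989) gives $P\{Z_n(s)>k^{-1/2}+u\}\le e^{-ku^2/2}$, so
$$P\{\ell_nZ_n(s)>\ell_n^{-1}+\epsilon\}\le\exp(-\epsilon^2\ell_n^2/2).$$
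The bound tends to zero, and it is summable if $\liminf\ell_n/\log n>0$. This proves 2.

Next, let $c$ be the unique solution of $E\arctan(\eta_1-c)=0$, and fix $a\in\mathbb R$. By Hoeffding's inequality, the cell average of $\arctan(Y_i-a)$ differs from its conditional mean by more than $\epsilon$ with probability at most $2\exp(-2k\epsilon^2/\pi^2)$. By 1, that mean tends to $E\arctan\{y(s)+\eta_1-a\}$. This limit is strictly decreasing in $a$ and vanishes at $y(s)+c$. Taking $a$ on either side of that point shows that $\hat y(s)\to y(s)+c$, in the stated modes. Fubini's theorem and dominated convergence give B5.

Finally, under B3 and B4, almost every $s\in\mathcal F$ satisfies
$$\|\varphi_{\nu_{n,s}}-e^{\mathrm i\xi y(s)}\|\le\sup_{t\in I_n(s)}|y(t)-y(s)|=O(2^{-\alpha\ell_n})=o(1/\ell_n).$$
So on $\mathcal F$ we may replace $\nu_{n,s}$ by $\delta_{y(s)}$ without affecting 1 or 2. ∎

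For integers $j\ge1$ we use two families of laws. In the *bounded case*, $\mathcal M_j$ consists of the laws on $[-j,j]$. In the *weighted case*, it consists of the laws with $\nu\{|u|>v\}\le je^{-w(v)}$ for all $v\ge0$. For $0<a\le1$, put
$$\Delta_j(a)=\inf\big\|(\varphi_\nu-e^{\mathrm i\xi d}\varphi_{\nu'})\,I\{|\xi|\le1/j\}\big\|.$$
The infimum is over $a\le|d|\le1$ and over $\nu,\nu'\in\mathcal M_j$ for which some point $c$ has $\nu\{c\}\ge3/4$ and $\nu'\{c\}\ge3/4$. The pair $\nu=\nu'=\delta_0$ always qualifies. Note that $\Delta_j(a)$ is nondecreasing in $a$ and nonincreasing in $j$.

We need the following theorem of Levinson (1940); see Koosis (1988, Chapter VII). *Let $\theta$ be a finite signed measure on $\mathbb R$ with*
$$\int_0^\infty\frac{\log|\theta|([v,\infty))}{1+v^2}\,dv=-\infty.$$
*If $\varphi_\theta$ vanishes on an interval of positive length, then $\theta=0$.*

**Lemma 3** *1. In the bounded case there are constants $C_j$ such that $\Delta_j(a)\ge\exp\{-C_ja^{-1}\log(2/a)\}$. Hence $\psi(a)=\exp(-1/a^2)$ satisfies*
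$$\psi(a)/\Delta_j(a)\to0\quad\text{as }a\to0,\text{ for every }j.\tag{6}$$

*2. In the weighted case, if $\int_1^\infty w(u)u^{-2}du=\infty$, then some gauge satisfies (6).*

**Proof of 1.** Let $f=\varphi_\nu-e^{\mathrm i\xi d}\varphi_{\nu'}$, $M=j+1$ and $R=\pi/|d|$. Then $f$ is the transform of a signed measure on $[-M,M]$ of total variation at most 2. Since $e^{\mathrm iRd}=-1$,
$$|f(R)|\ge\operatorname{Re}\big[e^{-\mathrm iRc}\{\varphi_\nu(R)+\varphi_{\nu'}(R)\}\big]\ge2\left(\tfrac34-\tfrac14\right)=1.$$

Let $S=\max_{|\xi|\le1/j}|f(\xi)|$, and let $f_N$ be the Taylor polynomial of $f$ at zero of degree $N$. Then $|f(\xi)-f_N(\xi)|\le2(M|\xi|)^{N+1}/(N+1)!$. The extremal property of Chebyshev polynomials gives
$$|f_N(R)|\le(2jR)^N\max_{|\xi|\le1/j}|f_N(\xi)|.$$
(For complex coefficients, rotate so that $f_N(R)$ is real and take real parts.) Combining these bounds,
$$1\le(2jR)^NS+\frac{4(2MR)^{N+1}}{(N+1)!}.$$
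With $N=\lceil2e^2MR\rceil$, the last term is at most $4e^{-N-1}\le1/2$. Hence $S\ge\frac12(2jR)^{-N}$.

Since $|f'|\le2M$ and $S\le2$, we have $|f|\ge S/2$ on a subinterval of $[-1/j,1/j]$ of length $S/(4M)$. The normal density exceeds $1/5$ there. So the squared norm in the definition of $\Delta_j$ is at least $S^3/(80M)$. The claim follows because $\pi\le R\le\pi/a$.

**Proof of 2.** We first show that $\Delta_j(a)>0$. Divergence of the integral forces $w(v)\to\infty$, so $\mathcal M_j$ is tight. It is also weakly closed. Along a minimizing sequence, the points $c$ stay bounded by tightness. Pass to a subsequence on which $\nu,\nu',c$ and $d$ all converge. By the portmanteau theorem, the limit laws still give mass at least $3/4$ to the limit point. By dominated convergence, the infimum is attained at the limit.

Suppose that it is zero. Then the transform of $\theta=\nu-\nu'*\delta_d$ vanishes on $[-1/j,1/j]$. Also $|\theta|([v,\infty))\le2je^{-w(v-2)}$ for $v\ge2$. Levinson's theorem gives $\theta=0$. Thus $\nu$ has mass at least $3/4$ at both $c$ and $c+d$, which is impossible.

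Now put $\psi(a)=a\Delta_{\lceil1/a\rceil}(a)$ for $0<a\le1$, with $\psi(0)=0$ and $\psi(a)=\psi(1)$ for $a>1$. The monotonicity properties of $\Delta$ show that $\psi$ is a gauge and that $\psi(a)\le a\Delta_j(a)$ for $a\le1/j$. ∎

**Proof of Theorems 1 and 2(i).** Use the bounded case for Theorem 1 and the weighted case for Theorem 2(i), with the gauges of Lemma 3. By Fubini's theorem, $\mu^2$-almost every pair with $y(s)=y(t)$ has $s,t\in\mathcal F$. Discard the exceptional pairs, and those in which $s$ or $t$ is exceptional in Lemma 2. Put
$$E_n(s,t)=|\hat d(s,t)-y(s)+y(t)|+\ell_nZ_n(s)+\ell_nZ_n(t).$$
Fix a remaining pair and a realization of the data. We claim that

(*) along any subsequence on which $E_n(s,t)\to0$, eventually $\tilde\sigma^y(s,t)=\sigma^y(s,t)$.

Suppose first that $d=y(s)-y(t)\ne0$. By part 1 of Lemma 2 and dominated convergence,
$$D(s,t)\le Z_n(s)+Z_n(t)+\|\varphi_{\nu_{n,s}}-e^{\mathrm i\xi\hat d}\varphi_{\nu_{n,t}}\|\to0.$$
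Eventually $\hat d$ has the sign of $d$ and $\psi(|\hat d|)\ge\psi(|d|/2)>0$. So (3) gives the correct sign.

Suppose now that $y(s)=y(t)$, so that $\hat d\to0$. Choose $j$ so large that $|g|\ge1/2$ on $[-1/j,1/j]$ and $\nu_{n,s},\nu_{n,t}\in\mathcal M_j$ for all large $n$. This is possible by parts 3 and 4 of Lemma 2, together with Markov's inequality in the weighted case. Eventually both laws give mass at least $3/4$ to $y(s)$, and $Z_n(s)+Z_n(t)\le1/\ell_n$.

If $\hat d=0$, then $\tilde\sigma^y=0$. Otherwise, for large $n$, the triangle inequality and (6) give
$$D(s,t)+\frac1{\ell_n}\ge\big\|g(\varphi_{\nu_{n,s}}-e^{\mathrm i\xi\hat d}\varphi_{\nu_{n,t}})\big\|\ge\tfrac12\Delta_j(|\hat d|)\ge\psi(|\hat d|).$$
Again $\tilde\sigma^y=0$. This proves (*).

By B5 and Lemma 2, $E_n\to0$ in $P\otimes\mu^2$-measure. Every subsequence has a further subsequence on which this convergence holds almost everywhere. By (*) and dominated convergence, the expectation of $\mu^2\{\tilde\sigma^y\ne\sigma^y\}$ tends to zero.

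Under the conditions for almost sure convergence, Fubini's theorem shows that $E_n\to0$ in $\mu^2$-measure for almost every realization. Apply the same subsequence argument to each such realization. Lemma 1 now gives the assertions about $\tilde\rho$, in both the one-sample and the two-sample problems. ∎

**Proof of Theorem 3.** It suffices to verify (*) for rule (5). Characteristic functions are bounded by one, so
$$\big\|\hat\varphi_s\overline{\hat\varphi_t}-|g|^2\varphi_{\nu_{n,s}}\overline{\varphi_{\nu_{n,t}}}\big\|\le Z_n(s)+Z_n(t).$$
If $y(s)=y(t)$, then $\varphi_{\nu_{n,s}}\overline{\varphi_{\nu_{n,t}}}$ is eventually the characteristic function of a law with mass at least $9/16$ at zero. Its real part is then positive. So eventually $D^*\le Z_n(s)+Z_n(t)\le1/\ell_n$.

If $d=y(s)-y(t)\ne0$, then $\hat d\to d$ and $D^*\to\|\,|g|^2(\cos\xi d)^-\|$. This limit is positive, since $g$ is continuous and does not vanish throughout an interval on which the cosine is negative. ∎

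We turn to the impossibility results. The product of sine factors in the next proof is the classical construction of Ingham (1934).

**Lemma 4** *Suppose that $\int_1^\infty w(u)u^{-2}du<\infty$. For all $M,\epsilon>0$ there are $d>0$ and laws $\nu_0,\nu_1$, with $\nu_0$ symmetric and of finite variance, such that*
$$\varphi_{\nu_1}(\xi)=e^{\mathrm i\xi d}\varphi_{\nu_0}(\xi)\quad(|\xi|\le1),\qquad\int_{u\ne0}e^{w(M+|u|)}d\nu_j(u)\le\epsilon\quad(j=0,1).$$

**Proof.** Let $q(u)=c_0e^{-w(2|u|)}/(1+u^4)$, normalized to be a density. Put
$$W(v)=w(2v+2)+\log\{1+(v+1)^4\},\qquad N_m=\lceil W(2^{m+1})\rceil\quad(m\ge0).$$
Since $W$ is nondecreasing and $\int_1^\infty W(v)v^{-2}dv<\infty$, the number $b=e\sum_mN_m2^{-m}$ is finite.

Let $V$ be a sum of independent variables, of which $N_m$ are uniform on $[-e2^{-m},e2^{-m}]$ for each $m$. Then $|V|\le b$. Its characteristic function $\Phi$ is real, and
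$$|\Phi(u)|\le e^{-N_m}\le e^{-W(|u|)}\qquad\text{for }2^m\le|u|\le2^{m+1}.$$
The function $K(u)=\Phi(u)\sin\{(b+1)u\}/(\pi u)$ is continuous and integrable. By Fourier inversion, $\int e^{\mathrm i\xi u}K(u)\,du=P\{|\xi-V|\le b+1\}$, which equals one for $|\xi|\le1$.

For $|u|\ge2$ and $0\le d\le1$,
$$|K(u+d)|\le\frac{e^{-W(|u|-1)}}{\pi(|u|-1)}=\frac{q(u)}{c_0\pi(|u|-1)}.$$
On compact sets, $K$ is uniformly continuous and $q$ is bounded away from zero. Hence $\sup_u|K(u+d)-K(u)|/q(u)\to0$ as $d\downarrow0$.

Given $\kappa\in(0,1)$, choose $d\in(0,1]$ so that this supremum is at most $\kappa$. Define
$$\nu_0=(1-\kappa)\delta_0+\kappa q(u)\,du,$$
$$\nu_1=(1-\kappa)\delta_0+\big[\kappa q(u-d)+(1-\kappa)\{K(u-d)-K(u)\}\big]du.$$
The bracket lies between $0$ and $2\kappa q(u-d)$ and integrates to $\kappa$, so $\nu_1$ is a probability law. For $|\xi|\le1$,
$$\varphi_{\nu_1}=1-\kappa+\kappa e^{\mathrm i\xi d}\varphi_q+(1-\kappa)(e^{\mathrm i\xi d}-1)=e^{\mathrm i\xi d}\varphi_{\nu_0}.$$
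Both integrals in the lemma are at most $2\kappa\int e^{w(M+1+|u|)}q(u)\,du$. The last integral is finite, because $M+1+|u|\le2|u|$ for large $|u|$. Take $\kappa$ small. ∎

**Proof of Theorems 2(ii) and 4.** We make the estimate fail along a sequence of sample sizes, in the tradition of the slow-convergence constructions of Devroye (1982). We describe the common part first.

Let $y_0(t)=\frac14+\max(t-\frac12,0)$, and let $p(t)$ be either $t$ or $I\{t\ge\frac14\}$. By Example 1, $\rho(x,y_0)=\sqrt{7/8}<0.94$, whereas $\rho(x,y_0+dp)\ge\sqrt{31/32}>0.98$ for all $d>0$. The sign function of $y_0+dp$ does not depend on $d$. Changing a function on a set of measure $\epsilon$ changes its sign function on a set of measure at most $2\epsilon$. So Lemma 1 provides $\epsilon_0\in(0,1/8)$ such that, for all $d>0$,
$$\begin{aligned}\mu\{y\ne y_0\}\le\epsilon_0&\ \Longrightarrow\ \rho(x,y)<0.95,\\ \mu\{z\ne y_0+dp\}\le2\epsilon_0&\ \Longrightarrow\ \rho(x,z)>0.97.\end{aligned}\tag{7}$$

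Suppose that $\rho_n^*$ is consistent throughout the model, and let $A_n=\{\rho_n^*>0.96\}$. Write $P_y$ for the law of the data. In Theorem 2(ii), $P_y$ refers to the error law $G_0$ with density $\gamma(u)\propto\{\sin(u/4)/u\}^4$. This law is symmetric, has finite variance, and has a characteristic function vanishing outside $[-1,1]$.

Starting from $n_0=1$, we construct integers $n_m>n_{m-1}$ and bounded functions $y_m$. With $\epsilon_m=2^{-m}\epsilon_0/n_{m-1}$, they will have these properties.

C1. $\mu\{y_m\ne y_{m-1}\}\le\epsilon_m$ and $P_{y_m}(A_{n_m})>3/4$.

C2. In Theorem 4, $y_m$ is continuous and $\sup|y_m-y_{m-1}|\le\epsilon_m$. In part a, also $y_m=y_{m-1}$ at the design points for the sample sizes $n_1,\dots,n_{m-1}$.

C3. In Theorem 2(ii), $\int e^{w(|y_m|)}d\mu\le\int e^{w(|y_{m-1}|)}d\mu+\epsilon_m$.

These properties give a contradiction. By C1, the sequence $y_m(t)$ is eventually constant for almost every $t$. Call the limit $y_\infty$. It belongs to the model, by uniform convergence in Theorem 4 and by Fatou's lemma in Theorem 2(ii). By (7), $\rho(x,y_\infty)<0.95$.

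For a random design, $\mu\{y_\infty\ne y_m\}\le\epsilon_0/n_m$. So $y_\infty$ and $y_m$ agree at all $n_m$ design points with probability at least $1-\epsilon_0$. For a fixed design they agree there by C2. In both cases $P_{y_\infty}(A_{n_m})>1/2$ for every $m\ge1$, contrary to consistency.

It remains to carry out the inductive step. Write $y=y_{m-1}$ and $\epsilon=\epsilon_m$, and note that $\mu\{y\ne y_0\}\le\epsilon_0$. We use the following averaging fact. If $f_1,\dots,f_n$ are bounded, measurable and of period one, then
$$\prod_if_i(Lt_i)\to\prod_i\int_0^1f_i(u)\,du\quad\text{weak}^*\text{ in }L_\infty([0,1]^n)\text{ as }L\to\infty.\tag{8}$$
This is immediate for integrals over rectangles, and the indicators of rectangles span a dense subspace of $L_1$.

*The step for Theorem 4a.* Choose a continuous $h:[0,1]\to[0,1]$ that vanishes at the finitely many earlier design points and equals one outside a set of measure $\epsilon_0$. Put $z(t)=y(t)+\epsilon t\,h(t)$. By (7) and consistency at $z$, there is $n_m>n_{m-1}$ with $P_z(A_{n_m})>3/4$.

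Choose a continuous $h^*:[0,1]\to[0,1]$ that equals one at the design points for sample size $n_m$ and vanishes outside a set of measure $\epsilon$. Then $y_m=y+(z-y)h^*$ agrees with $z$ at those points, and it satisfies C1 and C2.

*The step for Theorem 4b.* Choose a continuous $h\ge0$, of period one and mean one, that is nonzero on a set of measure at most $\epsilon$ in each period. Let $d=\epsilon/\max h$. For integers $L\ge1$, put
$$z(t)=y(t)+d\,t,\qquad y^L(t)=y(t)+d\,t\,h(Lt).$$
These functions take values in $(1/8,7/8)$. By (7) and consistency, there is $n_m>n_{m-1}$ with $P_z(A_{n_m})>3/4$.

For each vector of binary responses, expand the likelihood under $y^L$ and apply (8) to each term. This gives $P_{y^L}(A_{n_m})\to P_z(A_{n_m})$. Take $y_m=y^L$ with $L$ large.

*The step for Theorem 2(ii).* Apply Lemma 4 with $M=\sup|y|$. Let $p(t)=I\{t\ge\frac14\}$ and $z=y+dp$. Comparing characteristic functions shows that
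$$G_0*\nu_1=G_0*\nu_0*\delta_d.\tag{9}$$
Let $P'$ be the law of the data with regression function $z$ and error law $G_0*\nu_0$. This pair belongs to the model. By (7) and consistency, there is $n=n_m>n_{m-1}$ with $P'(A_n)>3/4$.

Let $Q_j$ be the quantile function of $\nu_j$ on $(0,1)$, extended with period one and set to zero at the integers. For $L$ a multiple of 4, put
$$y^L(t)=y(t)+Q_{p(t)}(Lt).$$
On each of the two intervals where $p$ is constant, $Lt$ runs through whole periods. So Lemma 4 gives
$$\mu\{y^L\ne y\}\le\int_{\{y^L\ne y\}}e^{w(|y^L|)}d\mu\le\epsilon.\tag{10}$$

Under $P_{y^L}$, the pairs $(t_i,v_i)=(t_i,Y_i-y(t_i))$ have joint density $\prod_i\gamma\{v_i-Q_{p(t_i)}(Lt_i)\}$. For fixed $v_1,\dots,v_n$, (8) shows that this converges weak* to $\prod_i(\gamma*\nu_{p(t_i)})(v_i)$. By (9), the limit is the density of the same pairs under $P'$.

Integrate over the section of $A_n$ at $(v_1,\dots,v_n)$, and then apply Fatou's lemma in the $v_i$. This yields $\liminf_LP_{y^L}(A_n)\ge P'(A_n)$. Fix $L$ with $P_{y^L}(A_n)>3/4$.

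Finally, let $y_m=y^L$ where $|y^L|\le M'$, and $y_m=y$ elsewhere. This changes the probability of $A_n$ by at most $n\mu\{|y^L|>M'\}$, so the probability still exceeds $3/4$ for large $M'$. The function $y_m$ is bounded, and (10) gives the rest of C1 and C3. ∎
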